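# The beta and gamma manifolds are at Gromov–Hausdorff distance π/√8

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fisher geometry of beta distributions is negatively curved, but its curvature is not bounded away from zero. We determine how closely it can be imitated by a geometry of curvature at most $-1/4$. We construct a diffeomorphism from the beta manifold onto the gamma manifold that changes every distance by less than $\pi/\sqrt2$. No map into a CAT$(-1/4)$ space has a smaller worst-case additive error, and for $\kappa>1/4$ no map into a CAT$(-\kappa)$ space has a finite one. In particular, the two manifolds are at Gromov–Hausdorff distance exactly $\pi/\sqrt8$. We also show that the best constant in the linear isoperimetric inequality of the beta manifold is $\sqrt{4+\pi^2/2}$.

## 1. Introduction

The Fisher information makes a parametric family of distributions into a Riemannian manifold, where data can be compared and averaged. Le Brigant et al. (2020) use this to classify medical histograms: they fit a beta distribution to each one, then run nearest-neighbor and K-means algorithms with the Fisher distance. Their theorem that the beta manifold is negatively curved (see also Le Brigant and Puechmorel, 2019) is what makes cluster means unique. They leave a comparison with the gamma geometry for future work.

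Later results on the beta manifold mostly concern pointwise curvature. Le Brigant et al. (2021) prove completeness, find the limits $0$, $-1/4$ and $-1/2$ of the curvature at the corners of the parameter space, and conjecture the lower bound $-1/2$. For progress on that question, see Qi (2026) and Cortés Oyarce and Petrache (2026). The gamma manifold has curvature between $-1/2$ and $-1/4$, and its distance lies between two Poincaré distances (Burbea et al., 2002). Nielsen (2024) gives general methods for bounding Fisher distances. Finally, a beta law with one large parameter is classically approximated by a gamma law; see Dümbgen et al. (2021) for error bounds. We know of no earlier comparison of the two Fisher distances over the whole parameter space.

Since the curvature of the beta manifold tends to $0$ at one corner, no negative upper bound holds pointwise. In this work we ask whether one holds up to a bounded error in the distances. The *error* of a map $f:X\to Y$ between metric spaces is
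$$\sup_{P,Q\in X}\big|d_Y(f(P),f(Q))-d_X(P,Q)\big|.$$
As targets we allow all CAT$(-\kappa)$ spaces. These include the complete simply connected manifolds of curvature at most $-\kappa$, in every dimension (Bridson and Haefliger, 1999).

In Section 2 we show that the best curvature bound compatible with a finite error is $-1/4$. The least error for that bound is $\pi/\sqrt2$, and the gamma manifold attains it. The obstruction is an asymptotically flat strip of width $\pi\sqrt2$ around the geodesic of symmetric beta distributions. Section 3 draws consequences for classification. The proofs are in the appendix.

## 2. Fisher geometry of beta and gamma distributions

### 2.1 The two Fisher information metrics

Let $\psi$ be the digamma function. The beta manifold $\mathcal B$ is the quadrant $x,y>0$ with the complete metric
$$g=\psi'(x)\,dx^2+\psi'(y)\,dy^2-\psi'(x+y)\,(dx+dy)^2 .$$
We denote its distance by $d$. Set
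$$v(x)=x^2\psi'(x)-x,\qquad L(x)=\int_1^x\sqrt{v(u)}\,\frac{du}{u}.$$

**Lemma 1.** *The function $v$ is log-convex and decreases from $v(0^+)=1$ to $v(\infty)=1/2$. Moreover,*
$$v(x)\ge\frac12+\frac1{2(1+x)^2},\qquad -v'(x)\le\min\Big(\frac1{6x^2},\frac{v(x)}{(1+x)^2}\Big).$$

Parameterize gamma distributions by their shape $z$ and their mean $e^\xi$. Their Fisher metric is $(\psi'(z)-1/z)\,dz^2+z\,d\xi^2$. With $\ell=L(z)$, the gamma manifold $\mathcal G$ is therefore the plane with the complete metric
$$g_G=d\ell^2+z\,d\xi^2,\qquad z=L^{-1}(\ell).$$
We denote its distance by $d_G$. The function
$$\chi=\frac{d\log\sqrt z}{d\ell}=\frac1{2\sqrt{v(z)}}$$
increases from $1/2$ to $1/\sqrt2$. So the curvature $-\chi^2-d\chi/d\ell$ is less than $-1/4$, and by Lemma 1 it tends to $-1/4$ as $z\to0$.

### 2.2 Common coordinates and geodesic distance

We identify $\mathcal B$ with $\mathcal G$ through
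$$\ell=L(x)+L(y)-L(x+y),\qquad \xi=\log(x/y).\tag{1}$$
Thus $z=L^{-1}(\ell)$ becomes a function on $\mathcal B$. We also write
$$t=x+y,\qquad z_0=\frac{xy}{t},\qquad q=\frac{xy}{t^2},\qquad b=\frac1{\sqrt2}\arcsin\frac{x-y}{t},\qquad W=\pi\sqrt2 .$$
Both $q$ and $b$ depend only on $\xi$. They satisfy $q\le1/4$, $|q'|\le q$ and $b'=\sqrt{q/2}$. The function $b$ is odd and is concave for $\xi\ge0$. Furthermore,
$$\frac W4-|b|=\frac{\arcsin(2\sqrt q)}{\sqrt2}>\sqrt q.\tag{2}$$

**Proposition 1.** *The map (1) is a diffeomorphism, and $z_0\le z\le\min(x,y)$. Put $n=z+3q/4$ and $w=z/n$. Then*
$$g=\frac{(d\ell+\lambda\,d\xi)^2}{1+\varepsilon}+N\,d\xi^2,\tag{3}$$
*where*
$$0\le\varepsilon\le\frac{q^2w^2}{n(1+z)},\qquad|\lambda|\le\frac{qw}{2(1+z)},\qquad n\le z_0+2q\,v(t)\le N\le z_0+2q .$$
*On every tangent vector,*
$$\sqrt g\le\sqrt{g_G+db^2}+|db|.\tag{4}$$

Since $qw\le4z/3$, both $\varepsilon$ and $\lambda^2/N$ are $O(z)$. Hence, uniformly in $\xi$,
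$$g=(1+o(1))(d\ell^2+N\,d\xi^2)\quad\text{as }z\to0.\tag{5}$$
For bounded $\xi$ we also have $t\to0$, so $N\to2q$ and $g$ tends to the flat metric $d\ell^2+4\,db^2$. The coordinate $2b$ ranges over an interval of length $W$. This is the flat strip. In $\mathcal G$ it collapses onto the line $\xi=0$.

The two metrics have different vertical coefficients, and (3) has a cross term. The next result shows that these differences do not accumulate along long paths.

**Proposition 2.** *For all $P,Q\in\mathcal B$,*
$$-\sqrt{q(P)}-\sqrt{q(Q)}\ \le\ d(P,Q)-d_G(P,Q)\ \le\ 2\,|b(P)-b(Q)|.$$
*In particular, $-1\le d-d_G\le W$.*

### 2.3 The optimal map and the lower bound

The error of (1) can be halved by reopening half of the strip. The *axis* $\xi=0$ is a geodesic of $\mathcal G$. Let $(h,\rho)$ be the Fermi coordinates of $g_G$ along it: $\rho$ is the distance to the axis, with the sign of $\xi$, and $h$ is the value of $\ell$ at the nearest point of the axis. Define
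$$F:\mathcal B\to\mathcal G,\qquad F(h,\rho)=\big(h,\ \rho+b(\xi)\big).$$

**Theorem 1.** *The map $F$ is a diffeomorphism, and for all $P,Q\in\mathcal B$,*
$$\big|d_G(F(P),F(Q))-d(P,Q)\big|<\frac{\pi}{\sqrt2}.$$

In particular, $\mathcal B$ is Gromov hyperbolic. Neither the error nor the curvature bound of the target can be improved.

**Theorem 2.** *(a) For every $\delta<\pi/\sqrt2$, there is a finite subset of $\mathcal B$ that admits no map of error at most $\delta$ into any CAT$(-1/4)$ space.*

*(b) If $\kappa>1/4$, every map from $\mathcal B$ into a CAT$(-\kappa)$ space has infinite error.*

Part (b) applies, for example, to the manifold of univariate normal distributions, which has curvature $-1/2$. Both parts rely on the four-point inequality of Nica and Špakula (2016). The chain argument for (b) is the one behind the asymptotic upper curvature of Bonk and Foertsch (2006).

The Gromov–Hausdorff distance is half the infimal distortion of a correspondence. Every correspondence contains the graph of a map, and the graph of $F$ is a correspondence. This gives the following.

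**Corollary 1.** $d_{GH}(\mathcal B,\mathcal G)=\pi/\sqrt8$.

### 2.4 The isoperimetric constant

In $\mathcal G$, the unit field $\partial_\ell$ has divergence $\chi>1/2$, so the area of a domain is at most twice its perimeter. In $\mathcal B$ the strip raises this constant, again by an exact amount.

**Theorem 3.** *Every compact domain $\Omega\subset\mathcal B$ with piecewise smooth boundary satisfies*
$$\operatorname{Area}(\Omega)\le\sqrt{4+\pi^2/2}\ \operatorname{Length}(\partial\Omega),$$
*and the constant is optimal. Equivalently, the Cheeger constant of $\mathcal B$ is $\sqrt{2/(\pi^2+8)}$.*

## 3. Applications to classification

Let $B_1,\dots,B_m$ be beta distributions fitted to histograms, and transport them to $\mathcal G$ by $F$.

**Supervised classification.** Suppose that the distances from a test point to its $K$-th and $(K+1)$-th nearest neighbors in $\mathcal B$ differ by more than $\pi\sqrt2$. By Theorem 1, its set of $K$ nearest neighbors is the same in $\mathcal G$.

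**Unsupervised classification.** The root mean square K-means cost of centers $C_1,\dots,C_K$ is
$$\Big(\frac1m\sum_{i}\min_j d(B_i,C_j)^2\Big)^{1/2}.$$
By Theorem 1 and Minkowski's inequality, applying $F$ to the data and the centers changes this cost by at most $\pi/\sqrt2$. Since $F$ is bijective, the same holds for the optimal cost, whatever $m$, $K$ and the spread of the data.

These are worst-case guarantees for transported beta fits. They say nothing about gamma distributions fitted directly to the histograms. For concentrated histograms the two metrics are much closer, since Proposition 1 gives $g=(1+O(1/z))\,g_G$ as $z\to\infty$.

## 4. Conclusion

Up to an additive error $\pi/\sqrt2$, the negative curvature of the beta manifold improves to the uniform bound $-1/4$, and the gamma manifold realizes this improvement. Both constants are optimal. We have not determined the least error for CAT$(-\kappa)$ targets with $0<\kappa<1/4$, and we have not treated generalized gamma distributions.

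## References

Bonk, M. and Foertsch, T. (2006). Asymptotic upper curvature bounds in coarse geometry. *Math. Z.*, 253.

Bridson, M.R. and Haefliger, A. (1999). *Metric Spaces of Non-Positive Curvature*. Springer.

Burbea, J., Oller, J.M. and Reverter, F. (2002). Some remarks on the information geometry of the gamma distribution. *Comm. Statist. Theory Methods*, 31.

Cortés Oyarce, B. and Petrache, M. (2026). Sectional curvature of the Fisher-Rao metric: Gaussian models, exponential families and Gaussian mixtures. arXiv:2612.04621.

Dümbgen, L., Samworth, R. and Wellner, J. (2021). Bounding distributional errors via density ratios. *Bernoulli*, 27. arXiv:1905.03009.

Le Brigant, A., Guigui, N., Rebbah, S. and Puechmorel, S. (2020). Classifying histograms of medical data using information geometry of beta distributions. arXiv:2006.04511.

Le Brigant, A., Preston, S.C. and Puechmorel, S. (2021). Fisher-Rao geometry of Dirichlet distributions. *Differential Geom. Appl.*, 74. arXiv:2005.05608.

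Le Brigant, A. and Puechmorel, S. (2019). The Fisher-Rao geometry of beta distributions applied to the study of canonical moments. arXiv:1904.08247.

Nica, B. and Špakula, J. (2016). Strong hyperbolicity. *Groups Geom. Dyn.*, 10. arXiv:1408.0250.

Nielsen, F. (2024). Approximation and bounding techniques for the Fisher-Rao distances between parametric statistical models. arXiv:2403.10089.

Qi, F. (2026). Convexity of a ratio function involving polygamma functions and monotonicity of the sectional curvature of the Fisher–Rao manifold. arXiv:2609.10628.

## Appendix A. Proof of Lemma 1

We have $\psi'(x)=\int_0^\infty e^{-xu}k(u)\,du$ with $k(u)=u/(1-e^{-u})$. Two integrations by parts give
$$v(x)=\frac12+\int_0^\infty e^{-xu}k''(u)\,du,\qquad k''(2s)=\frac{s\coth s-1}{2\sinh^2s}.$$
Since $0<s\coth s-1\le s^2/3$, we get $0<k''\le1/6$. So $v$ is log-convex, decreases to $1/2$, and satisfies $-v'\le1/(6x^2)$.

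Put $\theta=x/(1+x)$. The recurrence $\psi'(x)=x^{-2}+\psi'(1+x)$ reads
$$v(x)=1-\theta+\theta^2v(1+x).$$
Hence $v(0^+)=1$ and $v(x)\ge1-\theta+\theta^2/2$, which is the stated lower bound. Differentiating the recurrence gives
$$-(1+x)^2v'(x)\le1-\theta+\theta^2/6\le v(x).\qquad∎$$

## Appendix B. Proof of Proposition 1

Write $v_x=v(x)$, $a=\sqrt v$ and $a_x=a(x)$, and similarly for $y$ and $t$. Put $p=x/t$, $\bar p=y/t$ and $r=\log z_0$. Then $q=p\bar p$, $z_0=qt$, and
$$d\log x=dr+p\,d\xi,\qquad d\log y=dr-\bar p\,d\xi,\qquad d\log t=dr+(p-\bar p)\,d\xi .$$
Since $dx^2/x+dy^2/y-dt^2/t=z_0\,d\xi^2$,
$$\begin{aligned}g&=z_0\,d\xi^2+dL(x)^2+dL(y)^2-dL(t)^2\\&=z_0\,d\xi^2+v_t\,(dr^2+2q\,d\xi^2)+(v_x-v_t)(d\log x)^2+(v_y-v_t)(d\log y)^2.\end{aligned}\tag{6}$$
The first line is a variant of the Lorentzian description of $g$ in Le Brigant et al. (2021).

**Coordinates.** Put $c=a_t$, $\eta=1-c$, $\alpha=a_x-c$ and $\beta=a_y-c$. The function $a$ is convex and decreasing with $a(0^+)=1$, so
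$$0\le\alpha\le\bar p\eta,\qquad0\le\beta\le p\eta.$$
We have $d\ell=T\,dr+(\alpha p-\beta\bar p)\,d\xi$, where $T=c+\alpha+\beta$ satisfies
$$1/\sqrt2\le\max(a_x,a_y)\le T\le1.$$
So (1) is a diffeomorphism.

**Bounds on $z$.** As $L$ is increasing, $z\le\min(x,y)\le2z_0$. Lemma 1 gives $-a'(u)\le1/(6\sqrt2\,u^2)$, and therefore
$$0\le L(z)-L(z_0)=\int_{\bar p}^1\big(a(xu)-a(tu)\big)\frac{du}u\le\frac1{6\sqrt2\,t}.$$
Thus $0\le\log(z/z_0)\le1/(6t)$. Using $s-1\le\log s/\log2$ on $[1,2]$, we get $z-z_0\le q/(6\log2)<q/4$. Consequently
$$n\le z_0+q=q(1+t),\qquad \frac t{1+t}\le w.\tag{7}$$

**Bounds on $N$.** In (3), $N$ is the minimum of $g$ over vectors with $d\xi=1$. By (6) and (7), $N\ge z_0+2qv_t\ge n$. Convexity of $v$ gives $v_x-v_t\le\bar p(1-v_t)$ and $v_y-v_t\le p(1-v_t)$. Taking $dr=0$ in (6) then gives $N\le z_0+q(1+v_t)\le z_0+2q$.

**Bounds on $\varepsilon$ and $\lambda$.** Eliminating $dr$, we find
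$$dL(x)-dL(t)=\frac\alpha T\,d\ell+U_1\,d\xi,\qquad dL(y)-dL(t)=\frac\beta T\,d\ell-U_2\,d\xi,$$
where
$$U_1=c\bar p+\frac{\alpha(\beta+cp)}T=\frac{a_y(\alpha+c\bar p)}T,\qquad U_2=cp+\frac{\beta(\alpha+c\bar p)}T=\frac{a_x(\beta+cp)}T.$$
Note that $\alpha+c\bar p\le\bar p$ and $\beta+cp\le p$. Let
$$V=g(\partial_r,\partial_r)=v_x+v_y-v_t=T^2-2\alpha\beta,$$
so that $\max(v_x,v_y)\le V\le1$. The identity $A^2+B^2-C^2=(A+B-C)^2-2(A-C)(B-C)$ turns (6) into
$$g=\frac V{T^2}\,d\ell^2+\frac{2(\alpha U_2-\beta U_1)}T\,d\ell\,d\xi+(z_0+2U_1U_2)\,d\xi^2.\tag{8}$$
Hence
$$\varepsilon=\frac{2\alpha\beta}V\le2\,\frac\alpha{a_x}\,\frac\beta{a_y},\qquad|\lambda|=\frac{T|\alpha U_2-\beta U_1|}V\le\max\Big(\frac{p\alpha}{a_x},\frac{\bar p\beta}{a_y}\Big).$$
By Lemma 1,
$$\frac\alpha{a_x}\le\log\frac{a_x}{a_t}\le\frac{y}{2(1+x)(1+t)},$$
and symmetrically for $\beta/a_y$. The stated bounds now follow from (7), from $py=\bar px=qt$, and from
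$$1+\min(x,y)\ge1+z,\qquad 1+\max(x,y)\ge(1+t)/2.$$

**Inequality (4).** The first expressions for $U_1$ and $U_2$ give
$$U_1U_2\le q\,(c+\sqrt2\,\eta p)(c+\sqrt2\,\eta\bar p)\le q\,(c+\eta/\sqrt2)^2\le q\,(1-\eta/4).$$
The second expressions give $U_1\le\bar p$ and $U_2\le p$, so
$$2|\alpha U_2-\beta U_1|/T\le2\sqrt2\,q\eta\le\sqrt{2q}\,\eta.$$
Since $db^2=q\,d\xi^2/2$, equation (8) yields
$$g\le g_G+2\,db^2+2|db|\,\big(\eta\,|d\ell|+(1-\eta/2)\,|db|\big).$$
As $\eta<4/5$, we have $\eta^2+(1-\eta/2)^2\le1$. By Cauchy–Schwarz, the last bracket is at most $\sqrt{g_G+db^2}$. This proves (4). ∎

## Appendix C. Proof of Proposition 2

**Upper bound.** Let $d_1$ be the distance of the complete metric $g_1=g_G+db^2$. The lines $\xi=\text{const}$ are geodesics of both $g_1$ and $g_G$, so $\xi$ is monotone along every geodesic of either metric. Integrating (4) along a minimizing geodesic of $g_1$ gives
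$$d(P,Q)\le d_1(P,Q)+|b(P)-b(Q)|.\tag{9}$$
Integrating $\sqrt{g_1}\le\sqrt{g_G}+|db|$ along a geodesic of $g_G$ gives $d_1(P,Q)\le d_G(P,Q)+|b(P)-b(Q)|$. The upper bound follows.

**Reduction of the lower bound.** Cut any path from $P$ to $Q$ at a point $A$ where $z$ is smallest. It suffices to show that a path from $A$ to $P$ within $\{z\ge z(A)\}$ has $g$-length at least $d_G(A,P)-\sqrt{q(P)}$.

For $0\le k\le\sqrt{z(A)}$, put $\sigma=\sqrt{1-k^2/z}$. There is such a $k$ with
$$d_G(A,P)\le k\,|\xi(P)-\xi(A)|+\int_{\ell(A)}^{\ell(P)}\sigma\,d\ell.\tag{10}$$
Indeed, a curve with $\dot\ell=\sigma$ and $|\dot\xi|=k/z$ has $g_G$-speed $1=k|\dot\xi|+\sigma\dot\ell$. Between the two heights it moves in $\xi$ by $\int k/(z\sigma)\,d\ell$, which is continuous in $k$ and vanishes at $k=0$. If this displacement is still too small at $k=\sqrt{z(A)}$, precede the curve by a horizontal segment at height $\ell(A)$. The length of that segment is $k$ times its displacement.

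Fix this $k$ and define
$$\zeta=\frac1{1+z},\qquad H=\sqrt{z\zeta},\qquad j=\frac k{z\zeta},\qquad\tau=\max\Big(0,1-\frac{5j}8\Big),\qquad\Phi=\sqrt q\,H\tau,$$
$$u=\pm k\xi+\int_{\ell(A)}^{\ell}\sigma\,d\ell-\Phi,$$
where the sign is that of $\xi(P)-\xi(A)$. Since $0\le\Phi\le\sqrt q$, inequality (10) gives
$$u(P)-u(A)\ge d_G(A,P)-\sqrt{q(P)}.$$
The function $u$ is continuous, and it is $C^1$ on each side of the horizontal line $j=8/5$. It remains to prove that $|du|_g\le1$ off that line.

**The norm of $du$.** Let $Y=z\,\partial_z\Phi$ at fixed $\xi$, so that $\partial_\ell\Phi=Y/\sqrt{v(z)}$. If $j>8/5$, then $\Phi=Y=0$. If $j<8/5$, then
$$Y=\sqrt q\,H\zeta\,\Big(1-\frac\tau2\Big)<\frac15,\qquad\sigma\ge\sqrt{1-\frac{j^2}4}\ge\frac{3+2\tau}5.\tag{11}$$
Here we used $H\zeta=H(1-H^2)\le2/(3\sqrt3)$, the bound $z\zeta^2\le1/4$, and concavity in $j$.

In both cases, $0\le\partial_\ell u\le\sigma-Y\le1$ and $|\partial_\xi u|\le k+\Phi/2$. By (3),
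$$|du|_g^2=(1+\varepsilon)(\partial_\ell u)^2+\frac{(\partial_\xi u-\lambda\,\partial_\ell u)^2}N\le(\sigma-Y)^2+\varepsilon+\frac{(k+\Phi/2+|\lambda|)^2}n .$$
Expanding, we obtain
$$|du|_g^2-1\le-Y(2\sigma-Y)+\frac{k\Phi}n+\frac{\Phi^2}{2n}+\frac Sn,\tag{12}$$
where $S=2k|\lambda|+2\lambda^2+n\varepsilon-3qk^2/(4z)$. Proposition 1, the identity $qw=\frac43z(1-w)$ and the bound $q\le1/4$ give
$$S\le qz\zeta^2\Big(jw-\frac34j^2\Big)+q^2w^2\zeta^2\Big(\frac32+z\Big)\le qz\zeta^2\Big(jw-\frac34j^2+2w-\frac74w^2\Big).\tag{13}$$

*Case $j>8/5$.* The last bracket in (13) increases with $w\in[0,1]$. It is therefore at most $j+\frac14-\frac34j^2<0$, and (12) gives $|du|_g\le1$.

*Case $j<8/5$.* First, $\sqrt q\,w\le2H/3$, because
$$4n^2-9qz(1+z)\ge\tfrac14(7z^2-12qz+9q^2)>0.$$
The last bracket in (13) is at most $2w-\frac{17}{12}w^2\le\frac{12}{17}$. With $\Lambda=\sqrt q\,H\zeta$, it follows that
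$$\frac Sn\le\frac{12}{17}\,qw\zeta^2\le\frac\Lambda2,\qquad\frac{\Phi^2}{2n}=\frac{qw\zeta\tau^2}2\le\frac{\tau^2}3\Lambda,\qquad\frac{k\Phi}n\le j\tau\Lambda=\frac85\tau(1-\tau)\Lambda.$$
By (11), $Y(2\sigma-Y)\ge(1-\frac\tau2)(1+\frac{4\tau}5)\Lambda$. Substituting in (12),
$$|du|_g^2-1\le\Big(-\frac12+\frac{13}{10}\tau-\frac{13}{15}\tau^2\Big)\Lambda=-\Big(\frac1{80}+\frac{13}{15}\big(\tau-\tfrac34\big)^2\Big)\Lambda<0.\qquad∎$$

## Appendix D. Proof of Theorem 1

In Fermi coordinates, $g_G=d\rho^2+J(h,\rho)^2dh^2$. By symmetry we may work on $\rho\ge0$. Since the curvature is at most $-1/4$, the function $J$ is convex in $\rho$ and $\partial_\rho J\ge\frac12\tanh(\rho/2)\,J$.

Along a geodesic normal to the axis, write
$$\partial_\rho=\sin\varphi\,\partial_\ell+\cos\varphi\,z^{-1/2}\partial_\xi,\qquad0\le\varphi<\pi/2.$$
The geodesic equations say that $C=\sqrt z\cos\varphi$ is constant and that
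$$\partial_\rho\sin\varphi=\chi\cos^2\varphi,\qquad\partial_\rho\xi=\cos^2\varphi/C>0 .$$
In particular $\partial_\rho(\rho+b)\ge1$, so $F$ is a diffeomorphism. Since $\chi\le1/\sqrt2$, integration from $\rho=0$ gives
$$\sin\varphi\le\tanh(\rho/\sqrt2)\le\sqrt2\tanh(\rho/2),\qquad\tan\varphi\le\xi\sqrt{z/2}.$$

The first of these bounds yields
$$J(h,\rho+b)^2-J(h,\rho)^2\ge2bJ\,\partial_\rho J\ge\frac{b\sin\varphi}{\sqrt2}J^2 .$$
Next, $\sqrt z\,d\xi=\cos\varphi\,d\rho-\sin\varphi\,J\,dh$. Completing the square in $d\rho$, then using the second bound and $\xi b'\le b$, we get
$$2\,d\rho\,db\ge-\frac{b'}{2\sqrt z}\tan\varphi\,\sin\varphi\,J^2dh^2\ge-\frac{b\sin\varphi}{2\sqrt2}J^2dh^2 .$$
Adding the two estimates,
$$F^*g_G=(d\rho+db)^2+J(h,\rho+b)^2dh^2\ge g_G+db^2=g_1 .$$
Hence $d_1(P,Q)\le d_G(F(P),F(Q))$. Since $|b|<W/4$, inequality (9) gives
$$d(P,Q)<d_G(F(P),F(Q))+W/2 .$$

In the other direction, $F$ moves each point by the $d_G$-distance $|b|$. So Proposition 2 and (2) give
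$$d_G(F(P),F(Q))\le d(P,Q)+\big(\sqrt q+|b|\big)(P)+\big(\sqrt q+|b|\big)(Q)<d(P,Q)+W/2 .$$
Finally, $W/2=\pi/\sqrt2$. ∎

## Appendix E. Proof of Theorem 2

We use Theorem 5.1 of Nica and Špakula (2016), rescaled. Any four points of a CAT$(-\kappa)$ space satisfy
$$e^{\frac{\sqrt\kappa}2(|AB|+|CD|)}\le e^{\frac{\sqrt\kappa}2(|AC|+|BD|)}+e^{\frac{\sqrt\kappa}2(|AD|+|BC|)}.\tag{14}$$

Let $P_\mu(h,\rho)\in\mathcal B$ be the point with Fermi coordinates $(h-\mu,\rho)$. As $\mu\to\infty$, we have $z\to0$ uniformly on bounded sets of pairs $(h,\rho)$. So $g_G$ converges on such sets to $d\rho^2+\cosh^2(\rho/2)\,dh^2$, the plane of curvature $-1/4$. Fix $R>0$. At the points $P_\mu(h,\pm R)$ we have $|\xi|\ge R/\sqrt z\to\infty$.

**Step 1: a perpendicular crossing of the strip costs $W$.** We claim that
$$\liminf_{\mu\to\infty}d\big(P_\mu(h,-R),P_\mu(h,R)\big)\ge2R+W.\tag{15}$$
A minimizing geodesic has bounded length by Proposition 2. So by (5), $z\to0$ uniformly along it.

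Fix $M>0$. The geodesic contains an arc running from $\xi=-M$ to $\xi=M$ within $|\xi|\le M$. There $g\to d\ell^2+4\,db^2$, so this arc has length at least $4b(M)-o(1)$. Its endpoints are within $d_G$-distance $M\sqrt z=o(1)$ of the axis. Since $g\ge(1-o(1))g_G$ by (5), each of the two remaining arcs has length at least $R-o(1)$. Letting $M\to\infty$ proves (15).

**Step 2: a long oblique crossing costs almost nothing.** Put $E=4\log\cosh(R/2)$ and let $\eta>0$. We claim that for all large $D$ and all four choices of signs,
$$\limsup_{\mu\to\infty}d\big(P_\mu(h,\pm R),P_\mu(h+D,\pm R)\big)<D+E+\eta.\tag{16}$$
Call the two points $P$ and $Q$. Let $P'$ and $Q'$ be the points with $|\xi|=M$, on the sides of $P$ and $Q$ respectively, at heights $\ell=h-\mu+D/3$ and $\ell=h-\mu+2D/3$.

The path from $P'$ to $Q'$ on which $\ell$ and $b$ are affine has length at most $\sqrt{D^2/9+W^2}+o(1)$. By Proposition 2 and the hyperbolic Pythagorean theorem, both $d(P,P')$ and $d(Q',Q)$ are at most
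$$2\operatorname{arcosh}\big(\cosh(R/2)\cosh(D/6)\big)+2\big(W/4-b(M)\big)+o(1).$$
Let $M\to\infty$. As $D\to\infty$, the first term is $D/3+E/2+o(1)$, and $\sqrt{D^2/9+W^2}=D/3+o(1)$. This proves (16).

**Step 3: proof of (a).** Given $\delta\ge0$, $R$ and $\eta$, put $C=R+W+2+2\delta$. Choose $D$ large, then an integer $m$, then $\mu$ large. Consider the finite set formed by
$$O=P_\mu(0,0),\qquad O'=P_\mu((m+2)D,0),\qquad P_i^\pm=P_\mu(iD,\pm R)\quad(1\le i\le m+1).$$
Suppose that it has a map of error at most $\delta$ into a CAT$(-1/4)$ space. Write $|PQ|$ for the distance between the images of $P$ and $Q$, and set
$$s(P)=|PO|,\qquad s'(P)=|PO'|-|OO'|.$$
By Proposition 2,
$$|s(P_i^\pm)-iD|\le C,\qquad|s'(P_i^\pm)+iD|\le C.\tag{17}$$
Let $s_i=\max_\pm s(P_i^\pm)$ and $s'_i=\max_\pm s'(P_i^\pm)$.

Apply (14) to the pairs $(P_i^-,P_i^+)$ and $(O,O')$. With (15), this gives
$$2R+W-\delta-\eta\le|P_i^-P_i^+|\le4\log2+s_i+s_i'.\tag{18}$$
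Next take $P=P_i^\pm$ and $Q=P_{i+1}^\pm$, with any signs. Applying (14) to the pairs $(P,O')$ and $(Q,O)$ gives
$$e^{(s'(P)+s(Q))/4}\le e^{|PQ|/4}+e^{(s(P)+s'(Q))/4}\le e^{(D+E+\delta+\eta)/4}+e^{(2C-D)/4},$$
by (16) and (17). For $D$ large enough, independently of $m$, it follows that
$$s_i'+s_{i+1}\le D+E+\delta+2\eta.\tag{19}$$

Combining (18) and (19),
$$s_{i+1}-s_i\le D+2\delta-W+3\eta+4\log(1+e^{-R}).$$
Sum over $1\le i\le m$. Since $s_{m+1}-s_1\ge mD-2C$ by (17),
$$W\le2\delta+3\eta+4\log(1+e^{-R})+2C/m .$$
If $\delta<W/2$, this fails once $R$ is large, $\eta$ is small and $m$ is large. All the choices depend only on $\delta$, which proves (a).

**Step 4: proof of (b).** Suppose that a map from $\mathcal B$ into a CAT$(-\kappa)$ space has error $\delta<\infty$. In the plane of curvature $-1/4$, take a circle of center $O$ and radius $R$. Choose points $Q_0,\dots,Q_m$ on it, with $Q_0$ and $Q_m$ antipodal, consecutive distances at most $1$, and $m\le\pi e^{R/2}+1$.

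Copy this configuration into $\mathcal B$ by $P_\mu$ with $\mu$ large, and apply the map. By Proposition 2, distances change by at most $C=\delta+W+1$. The Gromov products $(A|B)=\frac12(|AO|+|BO|-|AB|)$ of the images therefore satisfy
$$(Q_0|Q_m)\le\frac{3C}2,\qquad(Q_i|Q_{i+1})\ge R-\frac{1+3C}2 .$$
Inequality (14) says that $e^{-\sqrt\kappa(\cdot|\cdot)}$ satisfies the triangle inequality. Hence
$$e^{\sqrt\kappa\,(R-1/2-3C)}\le\pi e^{R/2}+1$$
for every $R$, which forces $\kappa\le1/4$. ∎

## Appendix F. Proof of Theorem 3

**The inequality.** We use the standard method of applying Stokes' theorem to a bounded one-form. Keep the notation of Appendix B. By (6), the form
$$\nu=g(\partial_r,\cdot)=v_x\,d\log x+v_y\,d\log y-v_t\,d\log t$$
is closed. It is orthogonal to $d\xi$, and $|\nu|_g^2=V\le1$. The area form is $\sqrt{VN}\,dr\wedge d\xi$.

Put $X=1+t$, so that $qX\le N\le q(X+1)$, and let
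$$\omega=\frac{2t\sqrt q}{\sqrt X}\,d\xi-2b\,\nu .$$
Then
$$|\omega|_g^2=\frac{4qt^2}{XN}+4b^2V\le4+\frac{\pi^2}2,\qquad d\omega=\sqrt q\,\Big(\frac{X^2-1}{X^{3/2}}+\sqrt2\,V\Big)\,dr\wedge d\xi .$$
By Lemma 1, $2V\ge2v_t\ge1+X^{-2}$. Together with $V\le1$, this gives
$$\sqrt{V(X+1)}-\sqrt2\,V\le\sqrt{X+1}-\sqrt{1+X^{-2}}\le\frac{X^3-1}{X^2(\sqrt X+1)}\le\frac{X^2-1}{X^{3/2}}.$$
The last step amounts to $X^2+X+1\le(X+1)(X+\sqrt X)$. So $d\omega$ dominates the area form, and Stokes' theorem proves the inequality.

**Optimality.** Consider the domains
$$\Omega_\mu=\{P_\mu(h,\rho):0\le h\le D,\ |\rho|\le R\}$$
as $\mu\to\infty$. By (5), the part with $|\xi|\le M$ has area $4b(M)D+o(1)$, while its $g_G$-area tends to $0$. The rest has area at least $4D\sinh(R/2)-o(1)$, since $N\ge z$.

On the two sides $|\rho|=R$ we have $|\xi|\ge R/\sqrt z$. So $q/z\to0$ there, and $g=(1+o(1))g_G$. Each of these sides thus has length $D\cosh(R/2)+o(1)$. Along the other two sides $\xi$ is monotone, so by (4) each has length at most $2R+W$.

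Let $\mu$, $M$ and $D$ tend to infinity in that order. Any valid constant is then at least
$$\frac{W/2+2\sinh(R/2)}{\cosh(R/2)}.$$
At $\sinh(R/2)=4/W$ this equals $\sqrt{4+W^2/4}=\sqrt{4+\pi^2/2}$. ∎
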